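\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{A Short Proof of the Accuracy of TensorSketch\\ for Proximal Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TensorSketch compresses the large least squares subproblems that arise in low-rank tensor train decomposition. Chen, Jiang, Yu and Qi gave a sketch size that guarantees relative error $\epsilon$ with probability $1-\delta$ for subproblems with a proximal term. Their theorem depends on a variance bound whose proof sorts quadruples of multi-indices into $3^q$ patterns, where $q$ is the order of the sketch. In this paper, a short self-contained proof of the theorem is given. The variance bound is obtained by applying one elementary inequality $q$ times, and the theorem then follows from one identity and Markov's inequality. The argument needs less than half of the original sketch size and only pairwise independent bucket maps.
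\end{abstract}

\section{Introduction}
\label{sec_1}
A tensor of high order usually has too many entries to be handled directly, and is therefore replaced by a low-rank representation. The tensor train (TT) decomposition \cite{O11} represents it by a chain of third-order cores. These cores are often fitted by alternating least squares (TT-ALS) \cite{HRS12}, in which each subproblem has few unknowns but exponentially many equations. TensorSketch \cite{P13,PP25} reduces the number of equations without forming the coefficient matrix.

Chen et al.\ combined TensorSketch with a proximal version of TT-ALS \cite{CJYQ23}. Their main theorem \cite[Theorem 4.4]{CJYQ23} concerns a coefficient matrix with $s$ columns and a TensorSketch of order $q$ with
\begin{equation}\label{eqn_old}
m=\max\left\{8s^2(2+3^q)/\delta,\ 8s(2+3^q)/(\epsilon\delta)\right\}
\end{equation}
rows. It states that, with probability at least $1-\delta$, the sketched solution is optimal for the proximal least squares problem up to a factor $1+\epsilon$. The proof quotes the approximate matrix product property of TensorSketch and derives two simultaneous tail bounds from it. Ordinary least squares is then treated by a QR decomposition and a singular value estimate, in the manner of \cite{S06,DMMS11,MS21}. Finally, the proximal term is absorbed into an augmented system with an augmented sketch, as Avron et al.\ did for ridge regression \cite[Lemma 11]{ACW17}.

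Most of the difficulty lies in the quoted property, because the signs of TensorSketch are products and are not 4-wise independent. Avron, Nguyen and Woodruff proved it by expanding the variance over four multi-indices, sorting the terms by how their coordinates pair up, and estimating the resulting sums by the Cauchy--Schwarz inequality \cite{ANW14}. Recently, Mazumder gave a proof by pairing patterns with the constant $3^q-1$ in place of $2+3^q$ \cite[Theorem 4.4]{M26}. The shortest argument known to us is due to Pham and Pagh \cite[Theorem 9]{PP25}. They extract the collision probability $1/m$ from the expansion and are left with a fourth moment of the signs, which factors over the modes because their inputs are tensor powers. A least squares residual has no such structure, so here their reduction would have to be followed by a fourth moment inequality for general tensors. Braverman et al.\ proved such an inequality by grouping pairs of multi-indices \cite{BCLMO10}. It can also be proved by induction on the modes, in the style of Bonami's inequality \cite{B70}; see \cite{AKK20,MA23}.

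We observe that such an induction can be run on the sketching error itself, provided that it is stated for random coefficients whose mean square norms are dominated by a rank-one array. The collision indicators become part of the coefficients. No expansion over four multi-indices and no reduction to a fourth moment are then needed.

\subsection{Our Contributions}
\label{sec_1-1}
We prove the theorem of Chen et al.\ in full, including the matrix product property, without using any result of the cited works. The contributions are as follows:
\begin{itemize}
\item The matrix product property is reduced to one inequality for a single mode, namely \eqref{eqn_one}, which is applied $q$ times.
\item Ordinary and proximal least squares are handled together by the identity \eqref{eqn_id}, with no augmented system, singular value estimate or union bound.
\item The resulting statement is slightly stronger. The size $m\ge 2\cdot 3^q s(s+1/\epsilon)/\delta$ suffices, the bucket maps may be 2-wise instead of 3-wise independent, and no rank condition is needed when the proximal parameter is positive.
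\end{itemize}
The single-mode computation is essentially that of Alon et al.\ \cite{AMS99}. That the buckets matter only through their collision probability is already visible in \cite{PP25}, and the comparison of normal equations is a compressed form of the argument in \cite{S06,DMMS11,ACW17}. The step that we have not found in earlier work is the induction hypothesis of Lemma \ref{lem1}.

\subsection{Notations}
\label{sec_1-2}
We write $[n]=\{1,\ldots,n\}$ and $N=n_1n_2\cdots n_q$, and identify $i\in[N]$ with a multi-index $(i_1,\ldots,i_q)\in[n_1]\times\cdots\times[n_q]$. The $i$th row of a matrix $A$ is $A(i,:)$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a random matrix $K$ we put
\[
\|K\|_{L^2}=\left(\E\|K\|_F^2\right)^{1/2},
\]
which is the norm of the inner product $\E\operatorname{tr}(K^\top L)$.

Section \ref{sec_2} recalls the subproblem and the sketch. Section \ref{sec_3} contains the proof, and Section \ref{sec_4} concludes.

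\section{Backgrounds}
\label{sec_2}
\subsection{Tensor Train Decomposition}
\label{sec_2-1}
A tensor train with cores $\mathcal{G}_k\in\R^{r_{k-1}\times n_k\times r_k}$, where $k\in[d]$ and $r_0=r_d=1$, has the entries $\mathcal{G}_1(:,i_1,:)\cdots\mathcal{G}_d(:,i_d,:)$. It is linear in each core. Hence a proximal TT-ALS step for the $k$th core minimizes a function of the form
\begin{equation}\label{eqn_f}
f(X)=\frac12\|PX-B\|_F^2+\frac{\sigma}{2}\|X-C\|_F^2 .
\end{equation}
Here $X,C\in\R^{r_{k-1}r_k\times n_k}$ are unfoldings of the new and the current core, $B$ is an unfolding of the data tensor, and $P$ is determined by the other cores. The rows of $P$ and $B$ are indexed by the $q=d-1$ modes other than $k$. Given a sketching matrix $S$, the randomized step of \cite{CJYQ23} minimizes instead
\begin{equation}\label{eqn_fs}
\tilde f(X)=\frac12\|SPX-SB\|_F^2+\frac{\sigma}{2}\|X-C\|_F^2 .
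\end{equation}

\subsection{TensorSketch}
A random map is called $p$-wise independent if its values at any $p$ or fewer distinct points are independent and uniformly distributed.

\begin{definition}[TensorSketch]\label{def_ts}
For $k\in[q]$, let the bucket map $h_k:[n_k]\to[m]$ be 2-wise independent and the sign map $v_k:[n_k]\to\{-1,1\}$ be 4-wise independent, all $2q$ maps being drawn independently. Put
\[
h(i)=\Big(\sum_{k=1}^q (h_k(i_k)-1) \bmod m\Big)+1,\qquad v(i)=\prod_{k=1}^q v_k(i_k).
\]
The TensorSketch matrix $S\in\R^{m\times N}$ has the entries $S(h(i),i)=v(i)$ for $i\in[N]$, and zeros elsewhere.
\end{definition}

This includes the 3-wise independent bucket maps of \cite{ANW14,CJYQ23}. Let $\chi_{ij}=1$ if $i\ne j$ and $h(i)=h(j)$, and let $\chi_{ij}=0$ otherwise. The error matrix $\Delta=S^\top S-I_N$ satisfies
\begin{equation}\label{eqn_delta}
\Delta(i,j)=v(i)v(j)\chi_{ij},\qquad \E\chi_{ij}\le \frac1m .
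\end{equation}
The equality is immediate from the definition. For the inequality, if $i_k\neq j_k$ for some $k$, then $h_k(i_k)-h_k(j_k)$ is uniform modulo $m$ and independent of the other modes, so $h(i)-h(j)$ is uniform modulo $m$.

\section{Accuracy of TensorSketch for proximal least squares}
\label{sec_3}
We begin with a lemma on the signs alone. Its conclusion has the same product form as its hypothesis, which allows it to be iterated.

\begin{lemma}\label{lem1}
Let $K=(K_{ij})_{i,j\in[N]}$ be a family of random matrices of a common size, with $K$ independent of $(v_1,\ldots,v_q)$. Suppose that $\|K_{ij}\|_{L^2}\le x_iy_j$ for all $i,j$, where $\bx,\by\in\R^N$ are fixed nonnegative vectors. Then
\[
\Big\|\sum_{i,j}v(i)v(j)K_{ij}\Big\|_{L^2}\le 3^{q/2}\,\|\bx\|_2\|\by\|_2 .
\]
\end{lemma}
\begin{proof}
Let $q=1$. By 4-wise independence, the random variables $1$ and $v(a)v(b)$, $a<b$, are orthonormal. They are also independent of $K$, so Pythagoras' theorem gives the equality in
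\begin{equation}\label{eqn_one}
\begin{split}
\Big\|\sum_{a,b}v(a)v(b)K_{ab}\Big\|_{L^2}^2
&=\Big\|\sum_a K_{aa}\Big\|_{L^2}^2+\sum_{a<b}\|K_{ab}+K_{ba}\|_{L^2}^2\\
&\le\Big(\sum_a x_ay_a\Big)^2+2\sum_{a\ne b}x_a^2y_b^2
\ \le\ 3\|\bx\|_2^2\|\by\|_2^2 .
\end{split}
\end{equation}
The two estimates follow from the triangle and Cauchy--Schwarz inequalities.

For $q>1$, write the sum as $\sum_{a,b}v_q(a)v_q(b)L_{ab}$, where
\[
L_{ab}=\sum_{i,j:\ i_q=a,\ j_q=b}\Big(\prod_{k<q}v_k(i_k)v_k(j_k)\Big)K_{ij}.
\]
By induction, $\|L_{ab}\|_{L^2}\le 3^{(q-1)/2}\|\bx^{(a)}\|_2\|\by^{(b)}\|_2$ for the slices $\bx^{(a)}=(x_i)_{i_q=a}$ and $\by^{(b)}=(y_j)_{j_q=b}$. The family $(L_{ab})$ is independent of $v_q$, so the case $q=1$ applies to it. This gives the claim, since $\sum_a\|\bx^{(a)}\|_2^2=\|\bx\|_2^2$ and likewise for $\by$.
\end{proof}

\begin{lemma}[Approximate matrix product]\label{lem2}
For any fixed matrices $U$ and $V$ with $N$ rows,
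\[
\E\|U^\top\Delta V\|_F^2\le\frac{3^q}{m}\|U\|_F^2\|V\|_F^2 .
\]
\end{lemma}
\begin{proof}
Let $K_{ij}=\chi_{ij}\,U(i,:)^\top V(j,:)$, which depends only on the bucket maps. By \eqref{eqn_delta}, we have $U^\top\Delta V=\sum_{i,j}v(i)v(j)K_{ij}$ and $\|K_{ij}\|_{L^2}\le m^{-1/2}\|U(i,:)\|_2\|V(j,:)\|_2$. Now apply Lemma \ref{lem1}.
\end{proof}

\begin{theorem}[TensorSketch for proximal least squares]\label{thm1}
Fix $P\in\R^{N\times s}$, $B\in\R^{N\times n}$, $C\in\R^{s\times n}$, $\sigma\ge0$ and $\epsilon,\delta>0$. If $\sigma=0$, assume that $P$ has full column rank. Let $S\in\R^{m\times N}$ be a TensorSketch matrix, let $f$ and $\tilde f$ be given by \eqref{eqn_f} and \eqref{eqn_fs}, and let $OPT=\min_X f(X)$. If
\begin{equation}\label{eqn_new}
m\ge 2\cdot3^q\,s\,(s+1/\epsilon)/\delta,
\end{equation}
then with probability at least $1-\delta$, every minimizer $\tilde X_{opt}$ of $\tilde f$ satisfies
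\[
f(\tilde X_{opt})\le(1+\epsilon)\cdot OPT .
\]
\end{theorem}
\begin{proof}
The matrix $M=P^\top P+\sigma I_s$ is positive definite. Let $X_{opt}$ be the minimizer of $f$, and put
\[
U=PM^{-1/2},\qquad R=PX_{opt}-B,\qquad Y=M^{1/2}(\tilde X_{opt}-X_{opt}),\qquad \tau=\sqrt{\epsilon}\,\|R\|_F .
\]
Since $U^\top U=I_s-\sigma M^{-1}$, we have $\|U\|_F^2\le s$. Write $R=\tau V$ with $\|V\|_F^2\le1/\epsilon$, taking $V=0$ if $R=0$. Neither $U$ nor $V$ is random.

The function $f$ is quadratic with gradient $\nabla f(X)=M(X-X_{opt})$, so $f(\tilde X_{opt})=OPT+\frac12\|Y\|_F^2$. As $\frac12\tau^2\le\epsilon\cdot OPT$, the conclusion can fail only if $\|Y\|_F>\tau$.

The gradient $\nabla\tilde f(X)=\nabla f(X)+P^\top\Delta(PX-B)$ vanishes at $\tilde X_{opt}$, and $P\tilde X_{opt}-B=UY+\tau V$. Multiplying by $M^{-1/2}$, we obtain
\begin{equation}\label{eqn_id}
Y=-U^\top\Delta\,(UY+\tau V).
\end{equation}
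If $\|Y\|_F>\tau$, taking norms in \eqref{eqn_id} and dividing by $\|Y\|_F$ gives $\|U^\top\Delta U\|_F+\|U^\top\Delta V\|_F\ge1$. By Markov's inequality for the square of this sum and by Lemma \ref{lem2}, the latter event has probability at most
\[
2\,\E\|U^\top\Delta U\|_F^2+2\,\E\|U^\top\Delta V\|_F^2\le\frac{2\cdot3^q}{m}\Big(s^2+\frac s\epsilon\Big)\le\delta .\qedhere
\]
\end{proof}

The right-hand side of \eqref{eqn_new} is at most $4\cdot3^q\max\{s^2,s/\epsilon\}/\delta$, which is less than half of \eqref{eqn_old}. Thus Theorem \ref{thm1} contains \cite[Theorem 4.4]{CJYQ23} for $\sigma>0$ and \cite[Theorem 4.3]{CJYQ23} for $\sigma=0$. Taking $q=d-1$ and $s=r_{k-1}r_k$ gives the guarantee for the step described in Subsection \ref{sec_2-1}.

\begin{corollary}\label{cor1}
Let $\sigma>0$, and let the $k$th core be updated by minimizing \eqref{eqn_fs}, with a TensorSketch matrix drawn independently of the current cores. If $m\ge2\cdot3^{d-1}r_{k-1}r_k(r_{k-1}r_k+1/\epsilon)/\delta$, then with probability at least $1-\delta$ the new core minimizes \eqref{eqn_f} up to a factor $1+\epsilon$.
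\end{corollary}
\begin{proof}
Condition on the current cores and apply Theorem \ref{thm1}.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm1} uses $s$ only as a bound for $\|U\|_F^2$. Hence $s$ may be replaced in \eqref{eqn_new} by $\operatorname{tr}(PM^{-1}P^\top)$, the statistical dimension used in \cite{ACW17}.
\end{remark}

\section{Conclusion}
\label{sec_4}
We have derived the accuracy theorem of Chen et al.\ from the single-mode inequality \eqref{eqn_one} and the identity \eqref{eqn_id}. Each mode costs a factor $3=1+2$, where $1$ comes from the diagonal terms and $2$ from the off-diagonal terms. This factor is the best possible in Lemma \ref{lem1}: for $K_{ij}=x_i=y_j=1$, the square of the left-hand side equals $\prod_{k}(3-2/n_k)\,\|\bx\|_2^2\|\by\|_2^2$. On the other hand, the proof uses only two facts about $h$, namely its collision probability and its independence of the signs. The additive structure of $h$ is therefore the natural place to look for smaller sketch sizes.

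\end{document}
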